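# TWO-FUNCTION MINIMAX THEOREMS: A CLASSIFICATION FOR TRANSLATION INVARIANT CONVEXITIES AND FOR REGULAR MEANS

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Let $f\le g$ be real functions on a product $X\times Y$ of nonempty sets. We call $f(x,\cdot)$ the *rows* of $f$ and $g(\cdot,y)$ the *columns* of $g$. We ask which convexity conditions on the rows of $f$, and which concavity conditions on the columns of $g$, yield

$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y).\tag{A}$$

We also consider two forms of (A) which need no topology. They are required for all nonempty finite sets $X_0\subset X$, $Y_0\subset Y$:

$$\inf_{y\in Y}\max_{x\in X_0}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y),\tag{A′}$$

$$\inf_{y\in Y}\max_{x\in X_0}f(x,y)\le\sup_{x\in X}\min_{y\in Y_0}g(x,y).\tag{A″}$$

Clearly (A) ⇒ (A′) ⇒ (A″). By the finite intersection property, (A′) implies (A) if $Y$ is compact and the rows of $f$ are l.s.c. Likewise (A″) implies (A′) if $X$ is compact and the columns of $g$ are u.s.c.

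The basic result is due to FAN [3] and KÖNIG [9] for $f=g$, and to SIMONS [13] in general: (A) holds if $Y$ is compact, $f$ is l.s.c. and convexlike in $y$, and $g$ is concavelike in $x$. For $f=g$ the arithmetic mean in these hypotheses can be replaced by much weaker nonlinear conditions (KINDLER [7], SIMONS [14]). Simons asked whether his *upward-downward* conditions also suffice for two functions. JOÓ and KASSAY [6] gave a counterexample and asked which additional hypotheses make the statement true. They treated the case when $X$ or $Y$ is finite.

Nonlinear two-function theorems have been obtained from mixed conditions, in which $f$ and $g$ occur together (LIN–QUAN [10], FORGÓ–JOÓ [4], CHENG–LIN [2]), and from connectedness conditions (KINDLER [8]). The linear theorem was extended by STEFANESCU [15] and BACHIR [1]. Necessary conditions were studied by FORGÓ–JOÓ [5]. For a different converse problem, concerning one nonlinear evaluation of lotteries, see WHITMEYER [17]. We know of no earlier classification of the pairs of separate conditions which lead to (A).

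The aim of this paper is to give such a classification for two large families of conditions. In both, every valid theorem turns out to be the theorem of Fan, König and Simons written in another scale, or a degenerate limit of it.

Section 1 contains two lemmas. In section 2 we prove the main result (Theorem 2.1). Take any hypothesis on functions $f$ with bounded rows which survives selecting and repeating rows, adding a separate constant to each row, and adjoining a dummy variable. Take any hypothesis of the dual kind on $g$. *These two hypotheses imply* (A″) *if and only if there is one $\kappa\in[-\infty,\infty]$ such that they force $f$ to be almost convexlike, and $g$ almost concavelike, with respect to the mean*

$$E_\kappa(a,b)=\frac1\kappa\log\frac{e^{\kappa a}+e^{\kappa b}}2 .$$

Here $E_0$ is the arithmetic mean, $E_{-\infty}=\min$ and $E_\infty=\max$. The word "almost" allows an arbitrarily small error on finitely many rows or columns. The hypotheses need not mention any mean, and no smoothness is assumed.

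Sections 3 and 4 deal with monotone means which need not be translation invariant, but have a constant weight and a second order expansion along the diagonal. All symmetric monotone $C^2$ means are of this kind. Convexlikeness with respect to such a mean implies almost convexlikeness in the ordinary sense after a change of scale (Theorem 3.1). This leads to an exact criterion (Theorem 4.1). For symmetric monotone $C^2$ means it says that the theorem of Fan, König and Simons holds for $M$-convexlike $f$ and $N$-concavelike $g$ if and only if

$$\partial_1^2M(t,t)\le\partial_1^2N(t,t)\quad\text{for all }t.$$

In section 5 we answer the question of Joó and Kassay for upward and downward functions with prescribed moduli. For moduli $h/2+ah^2+o(h^2)$ and $h/2+a'h^2+o(h^2)$, and rows bounded below, Simons's two conjectures hold exactly when $a+a'\ge0$. Section 6 gives a Kuhn–Tucker theorem.

Mixed conditions lie outside our classification. So do conditions on $f$ in its first variable, such as those of [6, Theorem 3.2].

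## 1. Almost convexlike functions

Throughout, $I$ is an open interval. Inequalities between vectors, including strict ones, are meant in every coordinate, and $\mathbf 1=(1,\dots,1)$.

DEFINITION 1.1. A *mean* on $I$ is a function $M:I^2\to I$ which is nondecreasing in each variable and satisfies $M(t,t)=t$. A function $f:X\times Y\to I$ is *$M$-convexlike* if for all $y_1,y_2\in Y$ there is $y_3\in Y$ with

$$f(x,y_3)\le M(f(x,y_1),f(x,y_2))\qquad(x\in X).$$

It is *almost $M$-convexlike* if for all $y_1,y_2\in Y$, each finite $X_0\subset X$ and each $\varepsilon>0$ there is $y_3\in Y$ with

$$f(x,y_3)<M(f(x,y_1),f(x,y_2))+\varepsilon\qquad(x\in X_0).\tag{1}$$

A function $g$ is *(almost) $N$-concavelike* if $g^\flat(y,x):=-g(x,y)$ is (almost) convexlike with respect to the mean $-N(-a,-b)$. When no mean is named, the arithmetic mean is meant.

Thus $N$-concavelikeness asks for $x_3$ with $g(x_3,y)\ge N(g(x_1,y),g(x_2,y))$ for all $y$. Every statement about $f$ has a *dual* statement about $g$, obtained by passing to $g^\flat$.

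For a continuous strictly increasing $\varphi:I\to\mathbb R$ put $A_\varphi(a,b)=\varphi^{-1}\big(\frac12\varphi(a)+\frac12\varphi(b)\big)$. Since $X_0$ in (1) is finite, $f$ is almost $A_\varphi$-convexlike iff $\varphi\circ f$ is almost convexlike.

For $x_1,\dots,x_m\in X$ consider the open set

$$U(f;x_1,\dots,x_m)=\{u\in\mathbb R^m:\ (f(x_i,y))_{i=1}^m<u\ \text{ for some }y\in Y\}.\tag{2}$$

An open midpoint convex set is convex. Hence $f$ is almost convexlike iff all the sets (2) are convex.

The first lemma is in the spirit of Tietze's local criteria for convexity (see [16]), and uses the familiar device of touching by a parabola. The condition $v_i\ne0$ will be essential in section 2.

LEMMA 1.1. *Let $J\subset\mathbb R^m$ be a product of open intervals, let $P\subset J$, and suppose that $U=P+(0,\infty)^m$ is not convex. Then there are $z\in J\setminus U$, a vector $v$ with $v_i\neq0$ for all $i$, and $\gamma,\eta>0$ such that*

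$$z+sv-\gamma s^2\mathbf 1\in U\qquad(0<|s|\le\eta).\tag{3}$$

PROOF. Put $\rho(u)=\inf_{p\in P}\max_i(p_i-u_i)$, so that $U=\{\rho<0\}$. Since $U$ is neither empty nor $\mathbb R^m$, the function $\rho$ is finite. It is nonincreasing, it is Lipschitz, and $\rho(u+t\mathbf 1)=\rho(u)-t$.

Some segment with endpoints in $U$ contains a point where $\rho\ge0$. Choose $a,b\in P$ strictly below these endpoints. Then $\rho(a),\rho(b)\le0$, and the maximum $H$ of $\rho$ on the segment $[a,b]$ is positive.

Let $e$ be the coordinatewise maximum of $a$ and $b$, and choose $r>0$ with $e+r\mathbf 1\in J$. Move $a$ and $b$ linearly to $e$. The inequalities $\rho(a),\rho(b)\le0$ persist, and $H$ changes continuously to $\rho(e)\le0$. Stopping in time, we obtain $a,b\in J$ with

$$a,b\le e,\qquad\rho(a),\rho(b)\le0,\qquad0<H\le r.$$

Put $h(s)=\rho(a+s(b-a))$ and $\beta=H/2$. For $\lambda\in[0,1]$ let $s_\lambda$ maximize $h(s)+\beta(s-\lambda)^2$ on $[0,1]$. The maximum is at least $H$, so $h(s_\lambda)\ge H/2$ and therefore $0<s_\lambda<1$. With $\ell_\lambda=2\beta(\lambda-s_\lambda)$, maximality gives

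$$h(s_\lambda+s)\le h(s_\lambda)+\ell_\lambda s-\beta s^2\quad\text{for small }|s|.\tag{4}$$

Adding the maximality inequalities for two parameters $\lambda,\mu$, we get $(\mu-\lambda)(s_\lambda-s_\mu)\ge0$. Hence $\ell_\lambda$ is strictly increasing in $\lambda$. We can therefore fix $\lambda$ so that $v=b-a+\ell_\lambda\mathbf 1$ has no zero coordinate.

Let $z=a+s_\lambda(b-a)+h(s_\lambda)\mathbf 1$. Then $z\in J$, because $0<h(s_\lambda)\le r$, and $\rho(z)=0$. By (4), $\rho(z+sv)\le-\beta s^2$ for small $|s|$. This gives (3) with $\gamma=\beta/2$. ∎

The second lemma is the classical separation argument behind [3], [9], [13], in the form we need. For nonempty sets $Y_1,\dots,Y_n\subset Y$ write

$$\tilde g(x,j)=\inf_{y\in Y_j}g(x,y)\qquad(x\in X,\ 1\le j\le n).\tag{5}$$

LEMMA 1.2. *Let $E$ be a mean $A_\varphi$, or $\min$, or $\max$. Let $f,g:X\times Y\to I$, where $f\le g$ and $f$ is almost $E$-convexlike.*

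(a) *If $g$ is almost $E$-concavelike, then* (A″) *holds.*

(b) *If every row of $f$ has its infimum in $I$ and all the functions* (5) *are almost $E$-concavelike, then* (A′) *holds.*

PROOF. Let $X_0=\{x_1,\dots,x_m\}$. If $E=\min$, repeated use of (1) gives

$$\inf_y\max_if(x_i,y)=\max_i\inf_yf(x_i,y)\le\sup_x\inf_yg(x,y).$$

If $E=A_\varphi$, we pass to $\varphi\circ f$ and $\varphi\circ g$. So we may assume that $E$ is the arithmetic mean or $\max$.

Let $c\le\inf_y\max_if(x_i,y)$ be real. If $E=\max$, put $S(u)=\max_iu_i$. Otherwise separate $c\mathbf 1$ from the open convex set (2). The separating functional has nonnegative coefficients, and we normalize it to $S(u)=\sum p_iu_i$ with $\sum p_i=1$. In both cases $S((f(x_i,y))_i)\ge c$ for all $y$. Hence

$$S(u(y))\ge c\quad(y\in Y),\qquad\text{where }u(y)=(g(x_i,y))_{i=1}^m.$$

If $G$ is almost $E$-concavelike on $X\times\{1,\dots,n\}$ and $\varepsilon>0$, there is $x\in X$ with

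$$G(x,j)>S(G(x_1,j),\dots,G(x_m,j))-\varepsilon\qquad(1\le j\le n).\tag{6}$$

This follows by induction when $E=\max$, and from the convexity of $U(G^\flat;1,\dots,n)$ otherwise. Taking for $G$ the restriction of $g$ to $X\times Y_0$, we obtain (a).

For (b), round every $u(y)$ down to the lattice $\varepsilon\mathbb Z^m$. The resulting set is bounded below. By Dickson's lemma it has finitely many minimal elements $b^1,\dots,b^n$, and each of its elements lies above one of them. The sets $Y_j=\{y:u(y)\ge b^j\}$ are nonempty and cover $Y$. Moreover $\tilde g(x_i,j)\ge b_i^j$ and $S(b^j)\ge c-\varepsilon$. Now (6) with $G=\tilde g$ yields $x$ such that $\inf_yg(x,y)\ge c-2\varepsilon$. ∎

## 2. Translation invariant minimax theorems

We identify a hypothesis with the class of all functions which satisfy it. The domain $X\times Y$ varies within the class.

DEFINITION 2.1. A class $\mathcal F$ of real functions with bounded rows is *row-admissible* if, together with $f:X\times Y\to\mathbb R$, it contains every function

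$$F(\xi,(y,s))=f(\sigma(\xi),y)+\alpha(\xi)\qquad\big(\xi\in\Xi,\ (y,s)\in Y\times[0,1]\big),$$

where $\Xi$ is a nonempty set and $\sigma:\Xi\to X$, $\alpha:\Xi\to\mathbb R$ are arbitrary. A class $\mathcal G$ is *column-admissible* if $\{g^\flat:g\in\mathcal G\}$ is row-admissible.

Among functions with bounded rows, each of the following conditions defines a row-admissible class:

- $Y$ is a compact convex set, and the rows are continuous and convex (or quasiconvex);
- $f$ is $M$-convexlike for every $M$ in a given family of *translation invariant* means, that is, means on $\mathbb R$ with $M(a+t,b+t)=M(a,b)+t$;
- $f$ is upward in the sense of Simons (see section 5);
- $Y$ is compact, the rows are l.s.c., and all finite intersections of sets $\{y:f(x_i,y)\le c_i\}$ are connected.

For real $\kappa\neq 0$ put $\varphi_\kappa(t)=(e^{\kappa t}-1)/\kappa$, and let $\varphi_0(t)=t$. Then $E_\kappa=A_{\varphi_\kappa}$ and

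$$\varphi_\kappa(\alpha+t)=\varphi_\kappa(\alpha)+e^{\kappa\alpha}\varphi_\kappa(t),\qquad\varphi_{-\kappa}(-t)=-\varphi_\kappa(t).\tag{7}$$

For fixed $a,b$, the number $E_\kappa(a,b)$ is continuous and nondecreasing in $\kappa\in[-\infty,\infty]$. Also, every function is $E_\infty$-convexlike and $E_{-\infty}$-concavelike. Hence there are indices $\operatorname{ind}f$ and $\operatorname{ind}^*g$ in $[-\infty,\infty]$ such that

$$\begin{aligned}f\text{ is almost }E_\kappa\text{-convexlike}&\iff\kappa\ge\operatorname{ind}f,\\ g\text{ is almost }E_\kappa\text{-concavelike}&\iff\kappa\le\operatorname{ind}^*g.\end{aligned}$$

THEOREM 2.1. *Let $\mathcal F$ be row-admissible and $\mathcal G$ column-admissible. The following assertions are equivalent.*

(i) (A″) *holds whenever $f\in\mathcal F$ and $g\in\mathcal G$ have the same domain and $f\le g$.*

(ii) *There is $\kappa\in[-\infty,\infty]$ such that every $f\in\mathcal F$ is almost $E_\kappa$-convexlike and every $g\in\mathcal G$ is almost $E_\kappa$-concavelike.*

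PROOF. Lemma 1.2(a) shows that (ii) implies (i). Suppose that (ii) fails. Then $\sup_{\mathcal F}\operatorname{ind}f>\inf_{\mathcal G}\operatorname{ind}^*g$. So there are $f\in\mathcal F$, $g\in\mathcal G$ and a real $\kappa$ with

$$\operatorname{ind}f>\kappa>\operatorname{ind}^*g.$$

The domains of $f$ and $g$, say $X_f\times Y_f$ and $X_g\times Y_g$, are unrelated. We shall glue the two functions together along a matrix of rank one. Write $\varphi=\varphi_\kappa$.

Some set $U=U(\varphi\circ f;x_1,\dots,x_m)$ is not convex. Apply Lemma 1.1 with $J=\varphi(\mathbb R)^m$. Put

$$\alpha_i=\varphi^{-1}(z_i),\qquad f_i(y)=f(x_i,y)-\alpha_i,$$

and replace $v_i$ by $e^{-\kappa\alpha_i}v_i$. Since $z\notin U$,

$$\max_if_i(y)\ge0\qquad(y\in Y_f).\tag{8}$$

By (3) and (7),

$$\text{for }0<|s|\le\eta\text{ there is }y\in Y_f\text{ with }\varphi(f_i(y))<sv_i\text{ for all }i.\tag{9}$$

Apply the same argument to $g^\flat$ and $-\kappa$, and decrease $\eta$ if necessary. We obtain functions $g_1,\dots,g_n$, each a column of $g$ plus a constant, and nonzero numbers $v_1^*,\dots,v_n^*$ such that

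$$\min_jg_j(x)\le0\qquad(x\in X_g),\tag{10}$$

$$\text{for }0<|s|\le\eta\text{ there is }x\in X_g\text{ with }\varphi(g_j(x))>sv_j^*\text{ for all }j.\tag{11}$$

Choose $\varepsilon>0$ so that all the numbers $\varepsilon|v_i|$ and $\varepsilon|v_j^*|$ are at most $\eta$. None of them is zero. Let $y_j'$ be given by (9) for $s=\varepsilon v_j^*$, and let $x_i'$ be given by (11) for $s=\varepsilon v_i$. Then

$$\varphi(f_i(y_j'))<\varepsilon v_iv_j^*<\varphi(g_j(x_i'))\quad\text{for all }i,j.$$

Consequently there is $\theta>0$ with

$$f_i(y_j')+\theta\le g_j(x_i')-\theta\quad\text{for all }i,j.\tag{12}$$

Let $X=X_g\times[0,1]$ and $Y=Y_f\times[0,1]$, and regard $f_i$ and $g_j$ as functions on $Y$ and $X$. The points $\xi_i=(x_i',1/i)$ are distinct, and so are the points $\zeta_j=(y_j',1/j)$. Denote these two sets of points by $X_0$ and $Y_0$. Let $B$ be a common bound for all $|f_i|$ and $|g_j|$. Define

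$$F(\xi,\cdot)=\begin{cases}f_i+\theta,&\xi=\xi_i,\\ f_1-2B-\theta,&\xi\notin X_0,\end{cases}\qquad G(\cdot,\zeta)=\begin{cases}g_j-\theta,&\zeta=\zeta_j,\\ g_1+2B+\theta,&\zeta\notin Y_0.\end{cases}$$

By admissibility, $F\in\mathcal F$ and $G\in\mathcal G$. On $X_0\times Y_0$ we have $F\le G$ by (12). If $\xi\notin X_0$, then $F\le-B-\theta\le G$. If $\zeta\notin Y_0$, then $F\le B+\theta\le G$. Thus $F\le G$ everywhere. But (8) and (10) give

$$\inf_{\zeta\in Y}\max_{\xi\in X_0}F(\xi,\zeta)\ge\theta>-\theta\ge\sup_{\xi\in X}\min_{\zeta\in Y_0}G(\xi,\zeta),$$

so (i) fails. ∎

REMARK. Suppose that $\mathcal F$ requires $Y$ to be compact and the rows l.s.c., and that $\mathcal G$ requires $X$ to be compact and the columns u.s.c. Then (A″) may be replaced by (A) in (i).

The cases $\kappa=\pm\infty$ are degenerate. In them, any two strategies of one player are almost dominated by a third.

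COROLLARY 2.1. *Suppose that $\mathcal F$ and $\mathcal G$ are as in Theorem 2.1 and satisfy* (i).

(a) *If $\mathcal F$ is stable under multiplication by positive constants, then* (ii) *holds with $\kappa\in\{-\infty,0,\infty\}$.*

(b) *If $\mathcal F$ is stable under $f\mapsto\psi\circ f$ for all continuous strictly increasing $\psi:\mathbb R\to\mathbb R$, then* (ii) *holds with $\kappa\in\{-\infty,\infty\}$.*

PROOF. We may take $\kappa=\sup_{\mathcal F}\operatorname{ind}f$. Since $\operatorname{ind}(cf)=c^{-1}\operatorname{ind}f$ for $c>0$, assertion (a) follows. In (b) it remains to exclude $\kappa=0$. In that case $\varphi_{-1}\circ f$ would be almost convexlike for every $f\in\mathcal F$, which gives $\kappa\le-1$. ∎

So, among admissible hypotheses which do not depend on the unit of payoff, the only nondegenerate theorem is the linear one. Admissible hypotheses which depend only on the family of level sets, such as quasiconvexity or connectedness, give only degenerate theorems.

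## 3. Convexity with respect to a mean

We now drop translation invariance.

DEFINITION 3.1. Let $M$ be a mean on $I$ and $0<w<1$. For $a\ne b$ put

$$Q_M(a,b)=\frac{2\,[M(a,b)-wa-(1-w)b]}{w(1-w)(a-b)^2}.$$

The *upper and lower curvatures* $\overline k_M(t)$ and $\underline k_M(t)$, relative to the weight $w$, are the upper and lower limits of $Q_M(a,b)$ as $(a,b)\to(t,t)$. The mean is *regular* if, for some $w$, they are equal and finite at every $t\in I$. Their common value is then denoted by $k_M(t)$.

Since the limit exists at every point of the diagonal, $k_M$ is continuous. Suppose that $M$ is $C^2$ near the diagonal and $\partial_1M(t,t)=w\in(0,1)$ is constant. Then Taylor's formula in the first variable shows that $M$ is regular, with

$$k_M(t)=\frac{\partial_1^2M(t,t)}{w(1-w)}.$$

For a symmetric $C^2$ mean this applies with $w=1/2$.

By a *scale* we mean a $C^2$ function $\varphi$ on $I$ with $\varphi'>0$. It transforms $M$ into the mean $M^\varphi(\varphi(a),\varphi(b))=\varphi(M(a,b))$ on $\varphi(I)$. With $c=wa+(1-w)b$ and $a,b\to t$, we have

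$$\varphi(M(a,b))-\varphi(c)=(\varphi'(t)+o(1))\,(M(a,b)-c),$$

$$w\varphi(a)+(1-w)\varphi(b)-\varphi(c)=\tfrac12w(1-w)(\varphi''(t)+o(1))(a-b)^2.$$

Subtracting, we obtain

$$\overline k_{M^\varphi}(\varphi(t))=\frac1{\varphi'(t)}\left(\overline k_M(t)-\frac{\varphi''(t)}{\varphi'(t)}\right),\tag{13}$$

and likewise for $\underline k$. In particular $A_\varphi$ has curvature $\varphi''/\varphi'$, the classical index of MIKUSIŃSKI [11], and $E_\kappa$ has curvature $\kappa$.

It is known that an error of order higher than two in the convexity inequality can be removed (ROLEWICZ [12]). The next theorem is of this nature, but $Y$ carries no structure.

THEOREM 3.1. *Fix $0<w<1$. For each $x\in X$ let $M_x$ be a mean and $\varphi_x$ a scale on an open interval $I_x$, with $\overline k_{M_x}\le\varphi_x''/\varphi_x'$ relative to $w$. Suppose that $f(x,y)\in I_x$, and that for all $y_1,y_2\in Y$ there is $y_3\in Y$ with*

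$$f(x,y_3)\le M_x(f(x,y_1),f(x,y_2))\qquad(x\in X).\tag{14}$$

*Then the function $\varphi_x(f(x,y))$ is almost convexlike. If $Y$ is compact and the rows of $f$ are l.s.c., it is convexlike.*

PROOF. By (13) we may assume that each $\varphi_x$ is the identity and $\overline k_{M_x}\le0$. Suppose that some $U=U(f;x_1,\dots,x_m)$ is not convex. Apply Lemma 1.1 with $J=\prod I_{x_i}$. For small $h>0$ the points

$$a=z+(1-w)hv-\gamma(1-w)^2h^2\mathbf 1,\qquad b=z-whv-\gamma w^2h^2\mathbf 1$$

belong to $U\cap J$. They satisfy $a-b=O(h)$ and $wa+(1-w)b=z-\gamma w(1-w)h^2\mathbf 1$. Since $\overline k_{M_{x_i}}(z_i)\le0$, for small $h$ and all $i$ we get

$$M_{x_i}(a_i,b_i)\le z_i-\gamma w(1-w)h^2+o(h^2)<z_i.$$

Choose $y_1,y_2$ with $f(x_i,y_1)<a_i$ and $f(x_i,y_2)<b_i$ for all $i$. By (14) and the monotonicity of the means, $f(x_i,y_3)<z_i$ for all $i$. Hence $z\in U$, a contradiction.

The last assertion follows from the finite intersection property, applied to the closed sets of points $y_3$ which satisfy the non-strict form of (1). ∎

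## 4. Minimax theorems for means

For means $M,N$ on $I$, consider all pairs $f,g:X\times Y\to I$ such that $f\le g$, $f$ is $M$-convexlike and $g$ is $N$-concavelike. We study two statements about $(M,N)$:

(S1) (A′) holds for every such pair in which each row of $f$ has its infimum in $I$.

(S2) (A) holds for every such pair in which $Y$ is compact and the rows of $f$ are l.s.c.

An l.s.c. function on a compact space attains its infimum, so (S1) implies (S2). Observe also that, in the situation of (S1), the functions $\tilde g$ in (5) take values in $I$ and are $N$-concavelike. Indeed, for $y\in Y_j$,

$$g(x_3,y)\ge N(g(x_1,y),g(x_2,y))\ge N(\tilde g(x_1,j),\tilde g(x_2,j)).\tag{15}$$

Like the counterexample of [6], the following one extends the game of matching pennies to a square.

LEMMA 4.1. *Suppose that $\underline k_M(t)>\overline k_N(t)$ at some $t\in I$, relative to weights $w$ and $w'$. Then* (S2) *fails, even for real analytic $f,g$ on $[-1,1]^2$.*

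PROOF. Take a real $\kappa$ strictly between the two curvatures and use the scale $\varphi_\kappa(\cdot-t)$. By (13) we may assume that $t=0$ and that, for some $k,r>0$ and all $a,b\in[-r,r]\subset I$,

$$\begin{aligned}M(a,b)&\ge wa+(1-w)b+kw(1-w)(a-b)^2,\\ N(a,b)&\le w'a+(1-w')b-kw'(1-w')(a-b)^2.\end{aligned}\tag{16}$$

Choose $0<\varepsilon\le\min\{1/k,r/2\}$ and put $\gamma=k\varepsilon^2/4\le\varepsilon/4$. On $[-1,1]^2$ define

$$f(x,y)=\varepsilon xy+\gamma(2x^2-x^2y^2-1),\qquad g(x,y)=\varepsilon xy-\gamma(2y^2-x^2y^2-1).$$

Both functions take values in $[-r,r]$, and $g-f=2\gamma(1-x^2)(1-y^2)\ge0$.

For $y_3=wy_1+(1-w)y_2$ we have

$$f(x,y_3)-wf(x,y_1)-(1-w)f(x,y_2)=\gamma w(1-w)x^2(y_1-y_2)^2,$$

$$k\,(f(x,y_1)-f(x,y_2))^2\ge k(\varepsilon-2\gamma)^2x^2(y_1-y_2)^2\ge\gamma x^2(y_1-y_2)^2.$$

By (16), $f$ is $M$-convexlike. The same computation with $x_3=w'x_1+(1-w')x_2$ shows that $g$ is $N$-concavelike. Finally,

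$$\max_{x=\pm1}f(x,y)=\varepsilon|y|+\gamma(1-y^2)\ge\gamma,\qquad\min_{y=\pm1}g(x,y)=-\varepsilon|x|-\gamma(1-x^2)\le-\gamma.$$

Hence (A) fails. ∎

THEOREM 4.1. *Let $M$ and $N$ be regular means on $I$, possibly with different weights. Then each of* (S1) *and* (S2) *is equivalent to*

$$k_M(t)\le k_N(t)\quad\text{for all }t\in I.\tag{17}$$

PROOF. By Lemma 4.1, (S2) implies (17). Assume (17). Since $k_M$ is continuous, there is a scale $\varphi$ with $\varphi''/\varphi'=k_M$. Let $f,g$ be as in (S1). By Theorem 3.1, $f$ is almost $A_\varphi$-convexlike. Since $k_N\ge\varphi''/\varphi'$, the dual of that theorem and (15) show that every $\tilde g$ is almost $A_\varphi$-concavelike. Lemma 1.2(b) gives (A′). ∎

COROLLARY 4.1. *If $M=N$ is a regular mean, in particular a symmetric $C^2$ mean, then* (S1) *and* (S2) *hold.*

No global comparison of $M$ and $N$ is involved in (17). For example, on $(0,\infty)$ the power mean $P_p$ has curvature $(p-1)/t$. The logarithmic mean $L(a,b)=(a-b)/(\log a-\log b)$ has curvature $-2/(3t)$. So the minimax theorem holds for $(P_p,L)$ exactly when $p\le1/3$. Yet the inequality $P_p\le L$ is false for every $p>0$, as one sees by letting $b\to0$.

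For translation invariant means no regularity is needed. Let $\operatorname{ind}M$ be the supremum of $\operatorname{ind}f$ over all $M$-convexlike $f$. Let $\operatorname{ind}^*N$ be the infimum of $\operatorname{ind}^*g$ over all $N$-concavelike $g$. The curvatures of such means do not depend on $t$.

THEOREM 4.2. *Let $M$ and $N$ be translation invariant means on $\mathbb R$. Then each of* (S1) *and* (S2) *is equivalent to $\operatorname{ind}M\le\operatorname{ind}^*N$. Moreover, relative to any weight,*

$$\underline k_M\le\operatorname{ind}M\le\overline k_M.\tag{18}$$

PROOF. If $\kappa=\operatorname{ind}M\le\operatorname{ind}^*N$, then (S1) follows from (15) and Lemma 1.2(b) with $E=E_\kappa$.

Suppose that $\operatorname{ind}M>\kappa>\operatorname{ind}^*N$. There is an $M$-convexlike $f$ for which (1), with the mean $E_\kappa$, cannot be satisfied for certain $y_1,y_2$, $X_0=\{x_1,\dots,x_m\}$ and $\varepsilon$. Put $a=(f(x_i,y_1))_i$ and $b=(f(x_i,y_2))_i$. Let $K$ be the intersection of the closure of the set (2) with the smallest closed coordinate box containing $a$ and $b$.

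Being monotone and translation invariant, $M$ is continuous, and it increases strictly when both arguments do. Hence the set (2), its closure and the box are stable under coordinatewise application of $M$. So $K$ is compact, stable under $M$, and contains $a$ and $b$. It has no point $u$ with $u_i<E_\kappa(a_i,b_i)+\varepsilon$ for all $i$. Therefore $\hat f(i,u)=u_i$ is an $M$-convexlike function on $\{1,\dots,m\}\times K$ with $\operatorname{ind}\hat f>\kappa$.

Let $\mathcal F$ be the class of $M$-convexlike functions whose rows are continuous for some compact metric on $Y$. Define $\mathcal G$ dually, using $N$. These classes are admissible. We have just found a member of $\mathcal F$ with index greater than $\kappa$, and dually $\mathcal G$ has a member with $\operatorname{ind}^*<\kappa$. By Theorem 2.1 some pair $F\le G$ from these classes violates (A″). Thus (S2) fails.

Theorem 3.1 with the scale $\varphi_\kappa$ gives $\operatorname{ind}M\le\kappa$ for every real $\kappa\ge\overline k_M$. If $\kappa<\underline k_M$ is real, then (S2) fails for $(M,E_\kappa)$ by Lemma 4.1. Hence $\operatorname{ind}M>\operatorname{ind}^*E_\kappa\ge\kappa$. This proves (18). ∎

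## 5. Upward-downward functions. When the conjectures of S. Simons hold

Following SIMONS [14], $f$ is called *upward* if for each $\varepsilon>0$ there is $\delta>0$ with the following property. For all $y_1,y_2$ there is $y_3$ such that, for every $x$,

$$f(x,y_3)\le\max\{f(x,y_1),f(x,y_2)\},$$

and the two sides differ by at least $\delta$ whenever $|f(x,y_1)-f(x,y_2)|\ge\varepsilon$. A function $g$ is *downward* if $g^\flat$ is upward.

The two conjectures disproved in [6] concern an upward $f$ and a downward $g\ge f$. The first asserts (A′). The second asserts (A) when $Y$ is compact and the rows of $f$ are l.s.c.

In the first conjecture we assume that the rows of $f$ are bounded below. Without this it fails even for one linear function: take $X=\mathbb Q\cap[0,1]$, $Y=\mathbb R$, $X_0=\{0,1\}$ and $f=g=(x-2^{-1/2})y$.

Theorem 2.1 already describes what an additional hypothesis must achieve. If it defines admissible classes and repairs the conjectures, it must force almost $E_\kappa$-convexlikeness of $f$ and almost $E_\kappa$-concavelikeness of $g$, with a common $\kappa$. We now express this through the dependence of $\delta$ on $\varepsilon$.

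DEFINITION 5.1. A *modulus* is a function $\delta$ on $[0,\infty)$ such that $\delta(0)=0$, $\delta(h)>0$ for $h>0$, and both $\delta(h)$ and $h-\delta(h)$ are nondecreasing. It defines the translation invariant means

$$M_\delta(a,b)=\max\{a,b\}-\delta(|a-b|),\qquad N_\delta(a,b)=\min\{a,b\}+\delta(|a-b|).$$

We call $f$ *$\delta$-upward* if it is $M_\delta$-convexlike, and $g$ *$\delta$-downward* if it is $N_\delta$-concavelike. We put $\iota(\delta)=\operatorname{ind}M_\delta$.

A $\delta$-upward function is upward, with the additional property that $y_3$ does not depend on $\varepsilon$.

THEOREM 5.1. *Let $\delta,\delta'$ be moduli. Each of the two conjectures, the first with rows bounded below, is true for all $\delta$-upward $f$ and $\delta'$-downward $g\ge f$ if and only if $\iota(\delta)\le-\iota(\delta')$. Furthermore,*

$$\liminf_{h\downarrow0}\frac{4h-8\delta(h)}{h^2}\le\iota(\delta)\le\limsup_{h\downarrow0}\frac{4h-8\delta(h)}{h^2}.\tag{19}$$

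PROOF. The two statements are (S1) and (S2) for $(M_\delta,N_{\delta'})$. Since $N_{\delta'}(a,b)=-M_{\delta'}(-a,-b)$, we have $\operatorname{ind}^*N_{\delta'}=-\iota(\delta')$. For $w=1/2$ and $h=|a-b|$, the quotient in (19) equals $Q_{M_\delta}(a,b)$. Apply Theorem 4.2. ∎

In the next two corollaries the limits in (19) exist, so the criterion is explicit. The conjectures are understood as in Theorem 5.1.

COROLLARY 5.1. *Let $\delta(h)=ch+o(h)$ and $\delta'(h)=c'h+o(h)$ as $h\downarrow0$. The conjectures are true if $\max\{c,c'\}>1/2$. They are false if $\max\{c,c'\}\le1/2$ and $\min\{c,c'\}<1/2$.*

COROLLARY 5.2. *Let $\delta(h)=h/2+ah^2+o(h^2)$ and $\delta'(h)=h/2+a'h^2+o(h^2)$ as $h\downarrow0$. The conjectures are true if and only if $a+a'\ge0$.*

For instance, they are true for $\delta=\delta'=\frac12\min\{h,\eta\}$, however small $\eta>0$ is. They are false if $\delta=\delta'=h/2-\eta h^2$ near $0$, again for every $\eta>0$, and Lemma 4.1 then provides an analytic counterexample. By contrast, when $f=g$, Simons's theorem [14] gives the second conjecture for every pair of moduli.

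## 6. Application to Kuhn–Tucker theorems

Let $Y$ be a nonempty set, let $f_i:Y\to I_i$ $(0\le i\le m)$ take values in open intervals, and let $c_i\in I_i$ $(1\le i\le m)$. Consider the problem

$$f_0(y)\to\min,\qquad f_i(y)\le c_i\quad(1\le i\le m).\tag{P}$$

THEOREM 6.1. *Let $M_0,\dots,M_m$ be regular means on $I_0,\dots,I_m$ with a common weight, and let $\varphi_i$ be scales with $\varphi_i''/\varphi_i'\ge k_{M_i}$. Suppose that*

(20) *for all $y_1,y_2\in Y$ there is $y_3\in Y$ with $f_i(y_3)\le M_i(f_i(y_1),f_i(y_2))$ for $0\le i\le m$;*

(21) *there is $\bar y\in Y$ with $f_i(\bar y)<c_i$ for $1\le i\le m$.*

*Then a feasible point $y_0$ solves* (P) *if and only if there are $\lambda_1,\dots,\lambda_m\ge0$ such that $\lambda_i(f_i(y_0)-c_i)=0$ for $1\le i\le m$ and $y_0$ minimizes*

$$\varphi_0(f_0(y))+\sum_{i=1}^m\lambda_i\varphi_i(f_i(y))\qquad(y\in Y).$$

PROOF. The sufficiency follows because the $\varphi_i$ are strictly increasing. Let $y_0$ solve (P). By (20) and Theorem 3.1, the open set

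$$U=\{u\in\mathbb R^{m+1}:(\varphi_i(f_i(y)))_{i=0}^m<u\text{ for some }y\in Y\}$$

is convex. It does not contain $u^*=(\varphi_0(f_0(y_0)),\varphi_1(c_1),\dots,\varphi_m(c_m))$. Separation gives a nonzero vector $(\lambda_0,\dots,\lambda_m)\ge0$ with

$$\sum_{i=0}^m\lambda_i\varphi_i(f_i(y))\ge\sum_{i=0}^m\lambda_iu_i^*\qquad(y\in Y).\tag{22}$$

Taking $y=\bar y$ shows that $\lambda_0>0$, so we may assume $\lambda_0=1$. Taking $y=y_0$ gives $\lambda_i(f_i(y_0)-c_i)=0$ for $i\ge1$. Hence equality holds in (22) at $y_0$, which is the required minimality. ∎

If all $k_{M_i}\le0$, we may take $\varphi_i(t)=t$ and obtain the ordinary Lagrange function, even when the $M_i$ exceed the arithmetic mean off the diagonal. The case where all $M_i$ are arithmetic is the multiplier rule of [6, Corollary 6.1].
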